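\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\conv}{conv}

\title{Explicit extended formulations for random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kwan, Sauermann and Zhao showed that, in fixed dimension, the convex hull of random points on a sphere or in a ball typically has extension complexity of order $\sqrt n$, where $n$ is the number of vertices. We give a short, self-contained proof. The extended formulation is a single explicit linear system, with one variable for each class in a colouring of the vertices and one inequality for each direction in a net. A similar system improves their bound for cyclic $n$-gons from $24\sqrt n$ to $12\sqrt n$.
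\end{abstract}

\section{Introduction}

An octahedron has eight facets. It has only six vertices, however, so it is the shadow of a five-dimensional simplex, and with extra variables it can be described by six inequalities. Savings of this kind are measured by the \emph{extension complexity} $\xc(P)$ of a polytope $P$: the least number of facets among polytopes that have $P$ as a linear image.

How much can be saved is not known even in the plane. Fiorini, Rothvo{\ss} and Tiwary~\cite{FRT} proved that generic $n$-gons have extension complexity $\Omega(\sqrt n)$, and Padrol~\cite{Pad} extended this to higher dimensions. Shitov proved an upper bound of $O(\sqrt n)$ for a special class of $n$-gons~\cite{Sh1}, and of $O(n^{2/3})$ for all $n$-gons~\cite{Sh2}. For random polytopes of any fixed dimension, the order of magnitude was determined by Kwan, Sauermann and Zhao~\cite{KSZ}. The purpose of this paper is to give a simpler proof of their result, which has two cases. Here ``a.a.s.''\ means with probability tending to $1$ as the number of points grows, and implicit constants depend only on $d$.

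\begin{thm}[\cite{KSZ}]\label{thm:sphere}
For fixed $d\ge2$, the convex hull $P$ of $n$ independent uniform points on the unit sphere in $\RR^d$ a.a.s.\ satisfies $\xc(P)=\Theta(\sqrt n)$.
\end{thm}

\begin{thm}[\cite{KSZ}]\label{thm:ball}
For fixed $d\ge2$, the convex hull $P$ of $m$ independent uniform points in the unit ball in $\RR^d$ a.a.s.\ satisfies $\xc(P)=\Theta(\sqrt n)$, where $n=m^{(d-1)/(d+1)}$.
\end{thm}

The difficulty lies in the upper bounds, for which the proof in~\cite{KSZ} is the only earlier one we know. It passes to the slack matrix by Yannakakis' theorem~\cite{Yan}, cuts this matrix into blocks, subtracts suitable vectors from the rows, and factorises what remains by constructing polyhedral ``lampshades''. For the ball it also needs the expected volume of a random polytope, an exponential Efron--Stein inequality and a dyadic exposure of the points. We replace the matrix and lampshade arguments by the linear system~\eqref{eq:Q}, which is checked with the triangle inequality, and the concentration argument by one exponential moment calculation. No theorem about extension complexity or random polytopes is assumed.

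The idea of forming about $\sqrt n$ patches, and letting vertices in distant patches share a variable, comes from~\cite{Sh1,KSZ}. Black, Hertrich, Kober and Loho~\cite{BHKL} recently used a simplified form of that matrix decomposition for a different parameter, the virtual extension complexity of polygons. Systems of the shape~\eqref{eq:Q} were studied by Balas~\cite{Bal}, Jeroslow~\cite{Jer} and Blair~\cite{Bla} for unions of polyhedra with a common constraint matrix (see also~\cite[Section~5.1]{Vie}). Our main observation is that such a system, built on a coarse net of directions, recovers $P$ exactly.

A weighted version of the system gives a short proof of another theorem from~\cite{KSZ}, where the constant was $24$. It is not needed for Theorems~\ref{thm:sphere} and~\ref{thm:ball}.

\begin{thm}\label{thm:cyclic}
Every $n$-gon inscribed in a circle has extension complexity at most $12\sqrt n$.
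\end{thm}

We do not revisit the separate result of~\cite{KSZ} on polytopes of growing dimension. After some preliminaries, Section~\ref{sec:outline} explains the idea of the proof and the plan of the paper.

\section{Preliminaries and notation}

Let $B\subseteq\RR^d$ be the closed unit ball and $S$ its boundary. We use the standard lift of $B$ to a hemisphere, $\hat x=(x,\sqrt{1-|x|^2})\in\RR^{d+1}$, and put $\rho(x,y)=|\hat x-\hat y|$. This is a metric on $B$ of diameter $2$, which agrees with the Euclidean metric on $S$. \emph{All distances between points of $B$ refer to $\rho$.} The reason for this choice is the identity
\begin{equation}\label{eq:rho}
\rho(u,x)^2=2-2\,u\cdot x\qquad\text{for }u\in S,\ x\in B.
\end{equation}
Thus maximising $u\cdot x$ is the same as minimising the distance from $x$ to $u$.

For $u\in S$ and $r\ge0$, the \emph{cap} with centre $u$ and radius $r$ is
\[
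C(u,r)=\{x\in B:\rho(u,x)<r\}=\{x\in B:u\cdot x>1-r^2/2\}.
\]
A cap of radius $0$ is empty. Given a polytope $P\subseteq B$, call $u\in S$ a \emph{normal} of a vertex $v$ if $v$ maximises $u\cdot x$ over $P$, or equivalently if $v$ is a nearest point of $P$ to $u$. Every vertex has a normal, and every $u\in S$ is a normal of some vertex. In particular, a cap that meets $P$ contains a vertex.

We treat the two random models together. In both, $P$ is the convex hull of independent \emph{sample points} $x_1,\dots,x_m$ with distribution $\mu$. For the sphere put $m=n$ and $\alpha=d-1$, and for the ball put $\alpha=d+1$. A cap of small radius $r$ has height $r^2/2$ and a base of Euclidean radius $\Theta(r)$, so it has measure $\Theta(r^\alpha)$. Writing $\delta=m^{-1/\alpha}=n^{-1/(d-1)}$, we therefore have
\begin{equation}\label{eq:measure}
m\,\mu(C(u,t\delta))=\Theta(t^\alpha)\qquad\text{for }0\le t\delta\le2,
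\end{equation}
and the upper bound holds for all $t\ge0$.

An \emph{$r$-net} of $T\subseteq S$ is a maximal subset of $T$ with pairwise distances at least $r$. The caps of radius $r$ about its points cover $T$, and those of radius $r/2$ are disjoint. Comparing surface areas shows, for $0<r\le R\le1$, that an $r$-net of $S$ has $\Theta(r^{1-d})$ points and an $r$-net of $S\cap C(u,R)$ has $\Theta((R/r)^{d-1})$ points.

\section{Proof outline}\label{sec:outline}

A polytope is determined by its support function, which is the maximum of the linear functions $u\mapsto u\cdot v$ over all vertices $v$. We colour the vertices so that those of one colour are far apart. On any small patch of directions, the support function of a colour class is then bounded by the linear function of a \emph{single} vertex of $P$. Inequalities between linear functions pass to convex combinations, so it is enough to impose constraints in the directions of a net. With patches of radius $\eps$, the net has $O(\eps^{1-d})$ points and a random polytope needs $O(\eps^{d-1}n)$ colours. These two costs balance at $\sqrt n$.

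Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:count} contains the estimate that controls the number of colours, Section~\ref{sec:net} constructs the formulation, and Section~\ref{sec:upper} combines the two. Cyclic polygons are treated in Section~\ref{sec:cyclic}.

\section{The lower bound for random polytopes}\label{sec:lower}

First we check that $P$ a.a.s.\ has $\Omega(n)$ vertices. The caps of radius $\delta$ about a $2\delta$-net of $S$ are $\Theta(n)$ disjoint sets of the same measure $q=\Theta(1/m)$. Let $Y$ count those containing a sample point. Each does so with probability $1-(1-q)^m=\Omega(1)$, so $\E Y=\Theta(n)$. Since $(1-2q)^m\le(1-q)^{2m}$, these events have nonpositive covariances, and $\operatorname{Var}Y\le\E Y$. By Chebyshev's inequality, a.a.s.\ $Y=\Omega(n)$. Each cap counted by $Y$ contains a vertex.

The rest is the argument of~\cite{FRT}, also used in~\cite{KSZ}. The first coordinates of the sample points are independent and have no atoms, so almost surely they are algebraically independent over $\mathbb Q$. Suppose that $P$ is a linear image of a polytope $Q$ with $k$ facets. Choose affine coordinates in which $Q\subseteq\RR^{d'}$ is full-dimensional and the map to $P$ preserves the first coordinate. As $d'+1\le k$, the facet inequalities of $Q$ have at most $k^2$ coefficients in total. By Cramer's rule, the field they generate contains the coordinates of all vertices of $Q$. Every vertex of $P$ is the image of a vertex of $Q$, so its first coordinate lies in this field, which has transcendence degree at most $k^2$. Hence $P$ has at most $k^2$ vertices, and a.a.s.\ $\xc(P)=\Omega(\sqrt n)$ in both models.

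\section{Counting vertices of random polytopes}\label{sec:count}

The following lemma says that a patch of directions of radius $\delta$ accounts, on average, for boundedly many vertices. The proof uses the greedy selection from Vitali's covering lemma. The use of cap coverings for random polytopes goes back to B\'ar\'any and Larman~\cite{BL}.

\begin{lem}\label{lem:count}
There is $K=K(d)$ such that the following holds in both models. Fix a finite set $A\subseteq S$, and let $X$ be the number of vertices of $P$ with a normal in $\bigcup_{a\in A}C(a,\delta)$. Then $\Pr(X\ge K|A|)\le e^{-|A|}$.
\end{lem}

\begin{proof}
Call a vector $j=(j_a)_{a\in A}$ of integers in $[0,2/\delta]$ a \emph{packing} if the caps $C(a,j_a\delta)$ are pairwise disjoint. For a packing $j$, put
\[
E_j=\bigcup_{a\in A}C(a,j_a\delta),\qquad F_j=\bigcup_{a\in A}C(a,(3j_a+3)\delta).
\]
We first show that, for every outcome, there is a packing $j$ such that $E_j$ misses $P$ and $F_j$ contains all the vertices counted by $X$.

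Let $t_a$ be the largest integer for which $C(a,t_a\delta)$ misses $P$, so that $0\le t_a\le2/\delta$. Go through $A$ in order of nonincreasing $t_a$. Set $j_a=t_a$ if $C(a,t_a\delta)$ is disjoint from all the earlier caps $C(b,j_b\delta)$, and set $j_a=0$ otherwise. Then $j$ is a packing and $E_j$ misses $P$. Now let $v$ be a vertex with a normal $u\in C(a,\delta)$. Since $P$ meets $C(a,(t_a+1)\delta)$ and $v$ is nearest to $u$, we have $\rho(u,v)<(t_a+2)\delta$, and so $\rho(a,v)<(t_a+3)\delta$. If $j_a=t_a$, this gives $v\in F_j$. Otherwise $C(a,t_a\delta)$ meets some $C(b,j_b\delta)$ with $j_b\ge t_a$. Then $\rho(a,b)<2j_b\delta$, so $\rho(b,v)<(3j_b+3)\delta$ and again $v\in F_j$.

By~\eqref{eq:measure} and disjointness, there are constants $c,c'>0$ such that every packing satisfies
\[
m\,\mu(E_j)\ge2c\sum_{a\in A}j_a^\alpha,\qquad m\,\mu(F_j)\le c'\sum_{a\in A}(j_a^\alpha+1).
\]
Let $\theta=c/c'$, and for each fixed packing $j$ consider the nonnegative random variable
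\[
Z_j=\prod_{i=1}^m\bigl(1-\mathbf 1_{E_j}(x_i)+\theta\,\mathbf 1_{F_j}(x_i)\bigr).
\]
By independence, $\E Z_j=(1-\mu(E_j)+\theta\mu(F_j))^m\le\prod_{a\in A}e^{c(1-j_a^\alpha)}$. On the other hand, we showed above that in every outcome some packing has $Z_j\ge(1+\theta)^X$. Therefore
\[
\E(1+\theta)^X\le\sum_j\E Z_j\le\Bigl(\sum_{t=0}^\infty e^{c(1-t^\alpha)}\Bigr)^{|A|}=e^{O(|A|)},
\]
where the series converges because $\alpha\ge1$. Markov's inequality completes the proof.
\end{proof}

\section{The ``colour and net'' argument}\label{sec:net}

The next lemma is the heart of the proof, and involves no randomness.

\begin{lem}\label{lem:net}
Let $P\subseteq B$ be a polytope, let $0<\eps\le1$, and let $U$ be an $\eps$-net of $S$. Suppose that every cap of radius $\eps$ contains a vertex of $P$, and that every cap of radius $9\eps$ contains at most $N$ vertices of $P$. Then $\xc(P)\le N+|U|$.
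\end{lem}

\begin{proof}
If $u$ is a normal of a vertex $v$, then $\rho(u,v)<\eps$ by the first assumption. The vertices at distance at most $8\eps$ from $v$ therefore lie in $C(u,9\eps)$, so there are at most $N$ of them, including $v$. Greedy colouring now partitions the vertices into nonempty classes $V_1,\dots,V_k$, with $k\le N$, such that distinct vertices in a class are more than $8\eps$ apart.

Put $h_i(u)=\max_{v\in V_i}u\cdot v$, and let $Q$ be the set of $(x,\lambda)\in\RR^d\times\RR^k$ satisfying
\begin{equation}\label{eq:Q}
\lambda_1,\dots,\lambda_k\ge0,\qquad\sum_{i=1}^k\lambda_i=1,\qquad u\cdot x\le\sum_{i=1}^k\lambda_ih_i(u)\quad\text{for all }u\in U.
\end{equation}
We show that $(x,\lambda)\mapsto x$ maps $Q$ onto $P$. This suffices, since $Q$ is then bounded and has at most $k+|U|$ facets. Each vertex $v\in V_i$ is in the image (take $\lambda_i=1$), so the image contains $P$. For the other inclusion we use the following claim.

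\begin{claim}\label{claim:one}
For every $w\in S$ and every $i$, there is a vertex $p_i$ of $P$ such that $h_i(u)\le u\cdot p_i$ for all $u\in S\cap C(w,\eps)$.
\end{claim}

Let $(x,\lambda)\in Q$. To prove that $x\in P$, it is enough by separation to find, for each nonzero $y\in\RR^d$, a point $p\in P$ with $y\cdot x\le y\cdot p$. As $\eps\le1$, the net $U$ meets every open hemisphere, so the origin is interior to $\conv U$. After a positive rescaling, $y$ therefore lies on a facet of $\conv U$. Let $w\in S$ be the outer normal of this facet. By~\eqref{eq:rho}, the vertices of the facet are nearest points of $U$ to $w$, so they lie in $C(w,\eps)$. Apply Claim~\ref{claim:one} to $w$, and put $p=\sum_i\lambda_ip_i\in P$. Each vertex $u$ of the facet satisfies
\[
u\cdot x\le\sum_i\lambda_ih_i(u)\le u\cdot p.
\]
Since $y$ is a convex combination of these vertices, $y\cdot x\le y\cdot p$.
\end{proof}

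\begin{proof}[Proof of Claim~\ref{claim:one}]
By~\eqref{eq:rho}, we need $\rho(u,p_i)\le\rho(u,v)$ for all $v\in V_i$ and $u\in S\cap C(w,\eps)$. If $V_i$ has a vertex in $C(w,3\eps)$, let $p_i$ be that vertex. Then $\rho(u,p_i)<4\eps$, while every other $v\in V_i$ has $\rho(u,v)>8\eps-4\eps=4\eps$. Otherwise, let $p_i$ be any vertex of $P$ in $C(w,\eps)$. Then $\rho(u,p_i)<2\eps<\rho(u,v)$ for all $v\in V_i$.
\end{proof}

\section{The upper bound for random polytopes}\label{sec:upper}

Let $n$ be large and put $\eps=\sqrt\delta$, so that $\eps^{1-d}=(\eps/\delta)^{d-1}=\sqrt n$. Fix an $(\eps/2)$-net $W$ of $S$. For each $w\in W$, both of the following hold with probability $1-e^{-\Omega(\sqrt n)}$:
\begin{itemize}
\item[(a)] the cap $C(w,\eps/2)$ contains a sample point, and hence a vertex of $P$;
\item[(b)] only $O(\sqrt n)$ vertices of $P$ have a normal in $C(w,11\eps)$.
\end{itemize}
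Indeed, by~\eqref{eq:measure}, (a) fails with probability at most $\exp(-\Omega((\eps/\delta)^\alpha))$, and $\alpha\ge d-1$. For (b), apply Lemma~\ref{lem:count} to a $\delta$-net $A$ of $S\cap C(w,11\eps)$, which has $\Theta(\sqrt n)$ points. As $|W|=O(\sqrt n)$, with probability $1-e^{-\Omega(\sqrt n)}$ both statements hold for all $w\in W$. Assume that they do.

Given $z\in S$, choose $w\in W$ with $\rho(z,w)<\eps/2$. Then $C(z,\eps)$ contains a vertex by (a). Since $z$ was arbitrary, every vertex is within distance $\eps$ of each of its normals. Thus every vertex in $C(z,9\eps)$ has a normal in $C(w,11\eps)$, and by (b) there are $O(\sqrt n)$ such vertices. Lemma~\ref{lem:net} gives
\[
\xc(P)\le O(\sqrt n)+O(\eps^{1-d})=O(\sqrt n).
\]
Together with Section~\ref{sec:lower}, this proves Theorems~\ref{thm:sphere} and~\ref{thm:ball}.\qed

\section{The upper bound for cyclic polygons}\label{sec:cyclic}

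We now prove Theorem~\ref{thm:cyclic}. The division into arcs, the greedy colouring by length and the idea of choosing weights inductively are taken from~\cite{KSZ}. What is simpler here is that the weights only have to compare distances between points, because our constraints involve just two tangents and one chord for each arc.

Let the $n$-gon $P$ be inscribed in the unit circle. Since $\xc(P)\le n$, we may assume $n>144$. Put $s=\lceil\sqrt n/2\rceil$, and cut the circle at vertices of $P$ into $\lceil n/s\rceil$ closed arcs, each with at most $s-1$ vertices in its interior. Call these vertices \emph{inner}.

Order the arcs by nonincreasing length. An arc $I$ of length $\ell$ has at most ten earlier arcs at distance less than $5\ell$ along the circle, five on each side. All other earlier arcs have Euclidean distance at least $(2/\pi)\cdot5\ell>3\ell$ from $I$. We can therefore greedily give each inner vertex $v$ a colour $\phi(v)$, using at most $11(s-1)$ colours, so that no colour is repeated within an arc and an arc of length $\ell$ has distance at least $3\ell$ from each earlier arc with which it shares a colour.

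\begin{claim}\label{claim:weights}
The inner vertices have weights $\beta_v>0$ such that $\beta_v|a-v|\le\beta_{v'}|a-v'|$ whenever $\phi(v)=\phi(v')$ and $a$ lies on the arc containing $v$.
\end{claim}

\begin{proof}
Let $v_1,v_2,\dots$ be the vertices of one colour, listed in the order of their arcs $I_1,I_2,\dots$. We choose their weights inductively, starting with $\beta_1=1$. For $j\ge2$, let $\ell$ be the length of $I_j$, let $g=\min_{i<j}\beta_i|v_j-v_i|$ be attained at $i=r$, and set $\beta_j=2g/(3\ell)$.

Fix $i<j$. If $a\in I_j$, then $|a-v_j|\le\ell\le|v_j-v_i|/3$, so
\[
\beta_j|a-v_j|\le\tfrac23g\le\tfrac23\beta_i|v_j-v_i|\le\beta_i|a-v_i|.
\]
If $a\in I_i$, then $|a-v_j|\ge3\ell$. Also $\beta_r=g/|v_j-v_r|\le g/(3\ell)$, so the induction hypothesis gives
\[
\beta_i|a-v_i|\le\beta_r|a-v_r|\le\beta_r|a-v_j|+g\le\beta_j|a-v_j|.\qedhere
\]
\end{proof}

Write $z(t)=(\cos2t,\sin2t)$, and let $f_{\sigma,\tau}$ be the unique affine function on $\RR^2$ with
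\[
f_{\sigma,\tau}(z(t))=4\sin(t-\sigma)\sin(t-\tau)=2\cos(\sigma-\tau)-2\cos(2t-\sigma-\tau).
\]
On the circle, $f_{\sigma,\sigma}$ is the squared distance to $z(\sigma)$. For $\sigma<\tau<\sigma+\pi$, the function $f_{\sigma,\tau}$ vanishes at the ends of the arc $z([\sigma,\tau])$, is negative inside it, and is positive on the rest of the circle.

For each of our arcs $I=z([\sigma,\tau])$, put $\mathcal F_I=\{f_{\sigma,\sigma},f_{\sigma,\tau},f_{\tau,\tau}\}$. An edge of $P$ along $I$ has defining inequality $f_{\sigma',\tau'}\ge0$ for some $\sigma\le\sigma'<\tau'\le\tau$. As $\tau-\sigma<\pi$, the functions $\sin(t-\sigma')$ and $\sin(t-\tau')$ are nonnegative combinations of $\sin(t-\sigma)$ and $\sin(t-\tau)$. Multiplying, we see that $f_{\sigma',\tau'}$ is a nonnegative combination of the members of $\mathcal F_I$.

Take a variable $\lambda_i\ge0$ for each colour used, and let $Q$ be the set of $(x,\lambda)$ such that
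\begin{equation}\label{eq:cyclic}
f(x)\ge\sum_{v\text{ inner in }I}\lambda_{\phi(v)}\beta_v^2f(v)\qquad\text{for every arc $I$ and every }f\in\mathcal F_I.
\end{equation}
These inequalities are linear in $f$, so they also hold for the functions $f_{\sigma',\tau'}$ of the edges along $I$, where the right-hand side is nonnegative. Hence $x\in P$ for all $(x,\lambda)\in Q$. Taking $f=f_{\sigma,\sigma}$ then bounds $\lambda$, so $Q$ is a polytope.

Conversely, every vertex $v'$ of $P$ lifts to $Q$. If $v'$ is not inner, take $\lambda=0$. Otherwise take $\lambda_{\phi(v')}=\beta_{v'}^{-2}$ and all other $\lambda_i=0$. For an arc with no vertex of colour $\phi(v')$, \eqref{eq:cyclic} reads $f(v')\ge0$, which is true. For the arc containing $v'$ it is an equality. For an arc containing another vertex $v$ of that colour, it reads $\beta_{v'}^2f(v')\ge\beta_v^2f(v)$. This holds for $f_{\sigma,\tau}$ by comparing signs, and for $f_{\sigma,\sigma}$ and $f_{\tau,\tau}$ by Claim~\ref{claim:weights}. So $Q$ projects onto $P$, and
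\[
\xc(P)\le3\lceil n/s\rceil+11(s-1)\le6\sqrt n+3+\tfrac{11}2\sqrt n\le12\sqrt n.
\]
This proves Theorem~\ref{thm:cyclic}.\qed

\section{Concluding remarks}

The system~\eqref{eq:Q} is written down from the vertices alone, without finding any facet of $P$. Its directions are fixed before the points are sampled, and only the numbers $h_i(u)$ depend on $P$. There are $O(n)$ of these, which by Section~\ref{sec:lower} is the right order for the number of free parameters.

Both constructions use the curvature of the sphere, through~\eqref{eq:rho}. They do not settle the question, raised in~\cite{KSZ}, of whether every $n$-vertex polytope of fixed dimension has extension complexity $O(\sqrt n)$.

\end{document}
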